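# A NONSMOOTH MAXIMUM PRINCIPLE FOR INFINITELY MANY OBJECTIVES AND CONSTRAINTS GIVEN BY LYAPUNOV MEASURES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study optimal control problems in which the objectives and the isoperimetric constraints may be infinite in number. The notation is as follows.

- (i) For a closed convex cone $K$ in a Banach space $Y$, $y\le z$ means $z-y\in K$, and $K^*$ is the set of $\lambda\in Y^*$ which are nonnegative on $K$.
- (ii) $\partial$ and $N_D$ are the limiting subdifferential and normal cone, $\partial^C$ is Clarke's generalized gradient, and $B$ is the closed unit ball of $R^m$.
- (iii) $|E|$ is the Lebesgue measure of $E\subset[0,1]$. A *sign on $E$* is a measurable function equal to $\pm1$ on $E$ and to $0$ elsewhere.
- (iv) A *measure* is countably additive, is defined on the Lebesgue subsets of $[0,1]$, and vanishes on null sets. It is *compact* if its range is relatively compact.

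Shao [14, Theorem 1] proved a maximum principle for weakly efficient solutions of problems with Lipschitz data and finitely many objectives and inequality constraints. For finitely many functionals, sharper transversality conditions and more general preferences are found in [1], [6], [15], [17]. Infinite families have been treated for compact index sets [16], and in ordered spaces under interiority or normal compactness conditions (see [8], [11]). Infinite-dimensional equality constraints require a finite codimension condition (see [5], [9], [10]).

In the results known to us which allow nonconvex control sets, needle variations are justified by compactness, usually through Bochner integrability, or else an approximate convexity is postulated. Here we go beyond the compact case. We consider the problem

$$
(P):\quad\begin{aligned}&\text{minimize: }\mathcal F(x,u)\\&\text{subject to: }\dot x(t)=\Phi(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\&\qquad\qquad\quad x(0)\in D,\quad \mathcal G(x,u)\le0,\end{aligned}
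$$

where

$$
\Theta(x,u):=(\mathcal F(x,u),\mathcal G(x,u))=\sum_{r=1}^d\int_0^1L_r(t,x(t),u(t))\,d\mu_r(t)+Sf(x(1)).
$$

The values of $\mathcal F$ and $\mathcal G$ lie in separable Banach spaces $Y_1,Y_2$, ordered by closed convex cones $K_1,K_2$. Equality constraints are allowed. We put $Y=Y_1\times Y_2$ and $K=K_1\times K_2$. The $\mu_r$ are $Y$-valued measures, $L=(L_1,\dots,L_d)$ and $f$ take values in $R^d$, and $S:R^d\to Y$ is linear. The state $x$ is absolutely continuous with values in $R^m$. The control $u$ belongs to the set $\mathcal U$ of measurable selections of $U(t)\subset R^n$. A process is *admissible* if $L(\cdot,x(\cdot),u(\cdot))$ is essentially bounded and all constraints hold.

Theorem 1 gives a maximum principle for (P), with a nonzero multiplier, under Lipschitz assumptions of the kind used in [14] and three further conditions:

- the noncompact measures form a Lyapunov family;
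- the integrands attached to them are strictly differentiable along the solution;
- a joint compactness condition holds for the cone and the action of the control.

All three are automatic when $\dim Y<\infty$. Theorem 3 and Example 2 show that none can be omitted. In particular, every measure which is not Lyapunov gives a counterexample.

The cone need not have an interior point. Theorem 2 treats countably many objectives, inequalities and equalities $\int\varphi_iG\,dt$. There $(\varphi_i)$ is an orthonormal system on whose span the $L^q$ and $L^2$ norms are equivalent for some $q>2$, and $G$ is strictly differentiable along the solution. In place of an interiority or surjectivity assumption, we ask only that the control can change $G$ at almost every time. For Rademacher and lacunary cosine systems, a set of times of positive measure is enough. The theorem fails for $q=2$ (Example 1).

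**Definition 1:** An admissible process $(x_*,u_*)$ is a *local weakly efficient solution* of (P) if there are $e\in Y_1$ and $\epsilon>0$ such that no admissible $(x,u)$ with $\|x-x_*\|_\infty+|\{u\ne u_*\}|\le\epsilon$ satisfies

$$\mathcal F(x,u)+\tau e\le\mathcal F(x_*,u_*)\quad\text{for some }\tau>0.$$

For $e\in\operatorname{int}K_1$ this is weak efficiency in the usual sense. If $K_1$ is pointed, an efficient solution satisfies the definition with every $e\in K_1\setminus\{0\}$.

**Definition 2:** Finitely many measures form a *Lyapunov family* if, for every measurable $E$ and every $\eta>0$, there is one sign $s$ on $E$ such that $\|\int s\,d\mu\|<\eta$ for all $\mu$ in the family.

For a single measure this is the notion studied in [7]. The formulation by signs comes from the theory of narrow operators [13].

We write $Tg=\sum_r\int g_r\,d\mu_r$ for $g\in L^\infty([0,1],R^d)$. For $\lambda\in Y^*$, let $w_\lambda^r$ be the density of $\langle\lambda,\mu_r\rangle$, so that $\langle\lambda,Tg\rangle=\int\langle w_\lambda,g\rangle dt$.

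**Lemma 1:** *The set $\{w_\lambda:\|\lambda\|\le1\}$ is bounded and uniformly integrable in $L^1$. If $\lambda_\nu\to\lambda$ weak$^*$, then $w_{\lambda_\nu}\to w_\lambda$ weakly in $L^1$. If $\mu_r$ is compact, then $w^r_{\lambda_\nu}\to w^r_\lambda$ in norm, and $\|\int s_\nu\,d\mu_r\|\to0$ for every weak$^*$ null sequence $(s_\nu)$ in $L^\infty$.*

*Proof.* By Pettis's theorem [2, Chapter I], $\|\mu_r(A)\|\to0$ as $|A|\to0$. This gives the first assertion. The second follows from the formula for $\langle\lambda,Tg\rangle$. If $\mu_r$ is compact, integration against $\mu_r$ maps the unit ball of $L^\infty$ into a compact set. On that set $\lambda_\nu\to\lambda$ uniformly, and weak convergence implies norm convergence. $\square$

Measures with a Bochner integrable density are compact [2]. The next lemma supplies Lyapunov families which need not be compact. Its proof uses two familiar devices, random signs and the successive addition of fast oscillations.

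**Lemma 2:** *(a) Every finite family of measures with values in $c_0$, or in $\ell^q$ with $1\le q<\infty$ and $q\ne2$, is Lyapunov.*

*Let $(\varphi_i)$ be orthonormal in $L^2[0,1]$, and put $\mu(A)=(\int_A\varphi_i\,dt)_i\in\ell^2$.*

*(b) If $\|\sum a_i\varphi_i\|_{L^q}\le C\|a\|_{\ell^2}$ for some $q>2$ and all $a$, then $\mu$ is Lyapunov.*

*(c) Let the system consist of $\sqrt2\cos2\pi jt$ and $\sqrt2\sin2\pi jt$, where $j$ runs over a set $\Lambda$ of positive integers. Then $\mu$ is Lyapunov if and only if $\Lambda$ has arbitrarily long gaps.*

*Proof.* (a) Kadets and Shekhtman [7] proved that the range of a nonatomic measure with values in one of these spaces has convex closure. Regard the family as one measure $\mu$ with values in a finite power of the space, which is isomorphic to the space itself. Then $\frac12\mu(E)$ is a limit of values $\mu(A)$ with $A\subset E$. Take $s=1_A-1_{E\setminus A}$.

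(b) Hölder's inequality gives $\|\mu(A)\|\le C|A|^{1-1/q}$. Split $E$ into sets $E_1,\dots,E_N$ of equal measure. The mean of $\|\sum\pm\mu(E_j)\|^2$ over all choices of signs is $\sum\|\mu(E_j)\|^2\le C^2N^{2/q-1}$, which tends to $0$.

(c) Suppose that the gaps are unbounded. Given $g$ with $|g|\le1_E$, put $\psi=1_E-|g|$ and $g_N=g+\psi\cos2\pi Nt$. Then $|g_N|\le1_E$. As $N\to\infty$ along integers whose distance to $\Lambda$ tends to infinity,

$$\Big\|\int(g_N-g)\,d\mu\Big\|\to0,\qquad\|g_N\|_2^2\to\|g\|_2^2+\tfrac12\|\psi\|_2^2.$$

Start from $g=0$ and repeat this step, with errors in the integral whose sum is less than $\eta$. Since $\|g\|_2\le1$ throughout, after finitely many steps $\|\psi\|_2<\eta$. A sign $s$ on $E$ with $sg\ge0$ then satisfies $\|\int s\,d\mu\|<2\eta$, by Bessel's inequality.

If the gaps are bounded, $\Lambda\cup(-\Lambda)$ contains a separated sequence at bounded distance from a two-sided arithmetic progression. By [3, Theorem I], the corresponding exponentials form a frame in $L^2(E)$ for a short interval $E$. Hence $\|\int s\,d\mu\|$ is bounded away from zero over the signs on $E$. $\square$

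Let $\Sigma$ be the simplex of probability vectors $(\alpha_0,\dots,\alpha_\nu)$, with the $\ell^1$ distance. A measurable function $\alpha:[0,1]\to\Sigma$ is called *ordinary* if its values are vertices.

**Lemma 3:** *Suppose that the noncompact $\mu_r$ form a Lyapunov family. Let $\alpha:[0,1]\to\Sigma$ be measurable and let $g_0,\dots,g_\nu\in L^\infty([0,1],R^d)$. Then there are ordinary $\alpha^i$ such that*

$$\alpha^i\to\alpha\ \text{ weak}^*,\qquad\Big\|T\sum_j(\alpha^i_j-\alpha_j)g_j\Big\|\to0.$$

*Proof.* Consider the seminorm $Q(s)=\max_t|\int_0^ts|+\sum_r\|\int s\,d\mu_r\|$ on $L^\infty$. We first show that every $E$ carries signs with arbitrarily small $Q$.

Cut $E$ by a grid of mesh $1/N$, and choose a sign on each piece by Definition 2 with $\eta=N^{-2}$. Multiply these signs successively by $\pm1$ so that the partial sums of their Lebesgue integrals stay in $[-1/N,1/N]$. Their sum $s_N$ satisfies $\max_t|\int_0^ts_N|\le2/N$, and $\|\int s_N\,d\mu_r\|\le1/N$ for noncompact $\mu_r$. Thus $s_N\to0$ weak$^*$, and Lemma 1 gives $Q(s_N)\to0$.

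For a sign $s$ on $E$ we have $1_{\{s=\pm1\}}-\frac121_E=\pm s/2$. By repeated halving, $E$ can therefore be split, for any $k$, into $2^k$ sets $A$ with $Q(1_A-2^{-k}1_E)$ as small as we wish.

Given $\eta>0$, choose simple functions $\beta$ and $c_j$ which are uniformly within $\eta$ of $\alpha$ and $g_j$. We may assume that $\beta$ takes values in $\Sigma$ and that $2^k\beta$ has integer entries. Take a finite partition into sets $E$ on which all these functions are constant. Split each $E$ as above, and assign $2^k\beta_j$ of its parts to the $j$-th vertex. The resulting ordinary function $\alpha'$ has every $Q((\alpha'_j-\beta_j)1_E)$ as small as we wish. Hence the primitives of $\alpha'-\alpha$ and the vector $T\sum_j(\alpha'_j-\alpha_j)g_j$ can be made $O(\eta)$. Let $\eta\to0$. $\square$

We shall also use the finite-dimensional maximum principle, in the following form.

**Lemma 4:** *Let $D$ be closed, and consider the functional*

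$$g_0(x(0))+\int_0^1\ell_0(t,\alpha)\,dt+\max_{1\le i\le N}\Big\{\int_0^1\ell_i(t,x,\alpha)\,dt+g_i(x(1))\Big\}$$

*on the solutions of $\dot x=\phi(t,x,\alpha)$, $\alpha(t)\in\Sigma$, $x(0)\in D$. Suppose that $(\hat x,\hat\alpha)$ minimizes it among the pairs with $|x(0)-\hat x(0)|+\|\alpha-\hat\alpha\|_{L^1}$ small. Let the $g_i$ be Lipschitz near the endpoints of $\hat x$. Let $\phi$ and the $\ell_i$ be measurable in $t$, continuous in $\alpha$, and integrably bounded and integrably Lipschitz in $x$ on a tube about $\hat x$.*

*Then there are an absolutely continuous $p$ and a probability vector $\theta$, supported on the indices attaining the maximum, with the following properties. The function $\mathcal H=\langle p,\phi\rangle-\sum_{i\ge1}\theta_i\ell_i-\ell_0$ is maximized over $\Sigma$ at $\hat\alpha(t)$ a.e., and*

$$-\dot p\in\partial_x^C\mathcal H\ \text{ a.e.},\qquad p(0)\in\partial g_0(\hat x(0))+N_D(\hat x(0)),\qquad-p(1)\in\partial\Big(\sum_{i\ge1}\theta_ig_i\Big)(\hat x(1)).$$

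*Proof.* Adjoin the integrals and $\int_0^t|\alpha-\hat\alpha|$ as states. The pair becomes a strong local minimizer of a Mayer problem. Apply [15, Theorem 6.2.1] and the maximum rule for limiting subdifferentials. The cost multiplier is nonzero because the right endpoint is free. $\square$

**2. Optimality conditions.** Fix an admissible process $(x_*,u_*)$. As in [14], $[t]$ stands for $(t,x_*(t),u_*(t))$. For $v\in\mathcal U$ we put

$$\Delta_vL(t)=L(t,x_*(t),v(t))-L[t],$$

and we define $\Delta_v\Phi$ in the same way. Our assumptions are the following.

(A1): $D$ is closed.

(A2): $f$ is Lipschitz near $x_*(1)$.

(A3): For each $v\in\mathcal U$ there are finite measurable functions $\varepsilon_v(t)>0$ and $h_v(t)$ such that $(\Phi,L)(t,\cdot,v(t))$ is $h_v(t)$-Lipschitz on $x_*(t)+\varepsilon_v(t)B$. For $v=u_*$ the radius can be taken constant, with an integrable Lipschitz constant $h(t)$ for $\Phi$ and a constant one, $\kappa$, for $L$.

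(A4): $(\Phi,L)(\cdot,x,v(\cdot))$ is measurable for all $x$ and all $v\in\mathcal U$.

(A5): If $\mu_r$ is not compact, then $L_r(t,\cdot,u_*(t))$ is strictly differentiable at $x_*(t)$ for a.e. $t$.

(A6): The noncompact $\mu_r$ form a Lyapunov family.

(A7): If $\lambda_\nu\in K^*$, $\lambda_\nu\to0$ weak$^*$, and $\langle w_{\lambda_\nu},\Delta_vL\rangle\to0$ in measure for each $v\in\mathcal U$, then $\|\lambda_\nu\|\to0$.

Condition (A7) plays the part of the finite codimension conditions in [9], [10]. It holds if $\dim Y<\infty$ or $\operatorname{int}K\ne\emptyset$. When all $\mu_r$ are compact, Lemma 1 shows that it is a condition on the cone alone. It then fails for the positive cone of $\ell^2$ and for $\{0\}\subset\ell^2$. Noncompact measures are what make these cones accessible.

**Theorem 1.** *Let $(x_*,u_*)$ be a local weakly efficient solution of (P), and assume (A1)–(A7). Then there are $\lambda\in K^*\setminus\{0\}$ and an absolutely continuous $p:[0,1]\to R^m$ such that*

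$$-\dot p(t)\in\partial^C_xH(t,x_*(t),p(t),u_*(t),\lambda)\quad\text{a.e.},\tag{1}$$

$$p(0)\in N_D(x_*(0)),\qquad-p(1)\in\partial\langle S^*\lambda,f\rangle(x_*(1)),\tag{2}$$

$$H(t,x_*(t),p(t),v(t),\lambda)\le H(t,x_*(t),p(t),u_*(t),\lambda)\quad\text{a.e., for each }v\in\mathcal U,\tag{3}$$

$$\langle\lambda,(0,\mathcal G(x_*,u_*))\rangle=0,\tag{4}$$

*where $H(t,x,p,u,\lambda)=\langle p,\Phi(t,x,u)\rangle-\langle w_\lambda(t),L(t,x,u)\rangle$.*

*Proof.* As in [9], we apply Ekeland's principle [4] to a distance function. We then relax the perturbed problem and reduce it to finitely many functionals.

*Step 1. Finite subsystems.* Let $\mathcal U_N$ consist of those $v\in\mathcal U$ for which $|(\Delta_v\Phi,\Delta_vL)|\le N$ a.e., and $(\Phi,L)(t,\cdot,v(t))$ is $N$-Lipschitz on $x_*(t)+N^{-1}B$ for a.e. $t$ with $v(t)\ne u_*(t)$. By (A3), each $v\in\mathcal U$ agrees with a member of some $\mathcal U_N$ outside a set of arbitrarily small measure. Indeed, it suffices to replace $v$ by $u_*$ where the bounds fail.

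Since $L^1$ is separable, we can choose $v_1,v_2,\dots$ in $\bigcup_N\mathcal U_N$ such that, for every $N$, the increments $(\Delta_{v_j}\Phi,\Delta_{v_j}L)$ with $v_j\in\mathcal U_N$ are $L^1$-dense among the increments of $\mathcal U_N$. Put $v_0=u_*$.

Fix $\nu$. On some tube about $x_*$, for all $j\le\nu$, an integrable function $h_\nu$ bounds both $|\Phi(t,\cdot,v_j(t))|$ and its Lipschitz constant. A number $\kappa_\nu$ does the same for $L$. For $z=(a,\alpha)$, with $a\in D$ and $\alpha:[0,1]\to\Sigma$ measurable, put

$$\dot x_z=\sum_j\alpha_j\Phi(t,x_z,v_j),\quad x_z(0)=a,\qquad\Theta(z)=T\sum_j\alpha_jL(\cdot,x_z,v_j)+Sf(x_z(1)).$$

We use the metric $\varrho(z,z')=|a-a'|+\int|\alpha-\alpha'|\,dt$. The given process corresponds to $z_*=(x_*(0),(1,0,\dots,0))$.

By Gronwall's inequality and Lemma 1, we can choose $\delta_\nu\in(0,1/\nu)$ with the following properties. For every $z$ in $Z=\{z:\varrho(z,z_*)\le\delta_\nu\}$, the trajectory $x_z$ exists, stays in the tube of half the radius, and satisfies $\|x_z-x_*\|_\infty+\delta_\nu\le\epsilon$. Moreover,

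$$\|x_z-x_*\|_\infty\le\frac1\nu,\qquad\|\Theta(z)-\Theta(z_*)\|\le\frac1\nu,\qquad\sup_{\|\lambda\|\le1}\int_0^1(1-\alpha_0)(h_\nu+\kappa_\nu|w_\lambda|)\,dt\le\frac1\nu.\tag{5}$$

By the weak topology of $Z$ we mean the product of the Euclidean and weak$^*$ topologies. It is compact and metrizable. Gronwall's inequality shows that $z\mapsto x_z$ is continuous from this topology to the uniform norm. Also,

$$\Theta(z')-\Theta(z)=T\sum_j(\alpha'_j-\alpha_j)L(\cdot,x_z,v_j)+O(\|x_{z'}-x_z\|_\infty).\tag{6}$$

Hence each $\langle\lambda,\Theta\rangle$ is weakly continuous, and by Lemma 1, $\Theta$ is norm continuous for $\varrho$. If $\alpha'$ is ordinary, then $|\alpha-\alpha'|=2(1-\langle\alpha,\alpha'\rangle)$. In that case $\varrho(\cdot,z')$ is weakly continuous as well.

*Step 2. Perturbation and relaxation.* Put $b=(\mathcal F(x_*,u_*),0)$, identify $e$ with $(e,0)$, and choose $\tau_\nu>0$ with $\tau_\nu\|e\|\le\delta_\nu/(4\nu)$. Define

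$$\psi_\lambda(z)=\langle\lambda,\Theta(z)+\tau_\nu e-b\rangle,$$

$$\Psi(z)=\operatorname{dist}(\Theta(z)+\tau_\nu e-b,-K)=\max_{\lambda\in K^*,\ \|\lambda\|\le1}\psi_\lambda(z).$$

The ordinary elements of $Z$ form a complete metric space. By Definition 1, $\Psi>0$ on this space, while $\Psi(z_*)\le\tau_\nu\|e\|$. Ekeland's principle gives an ordinary $\bar z$ with $\varrho(\bar z,z_*)\le\delta_\nu/4$ such that

$$\Psi(z)+\nu^{-1}\varrho(z,\bar z)\ge c:=\Psi(\bar z)>0\tag{7}$$

for all ordinary $z\in Z$.

Let $z=(a,\alpha)$ be any element of $Z'=\{z:\varrho(z,z_*)\le\delta_\nu/2\}$. Apply Lemma 3 with $g_j=L(\cdot,x_z,v_j)$. The distances of $(a,\alpha^i)$ to $z_*$ and to $\bar z$ converge to those of $z$. In particular, $(a,\alpha^i)\in Z$ for large $i$. By (6), $\Theta(a,\alpha^i)\to\Theta(z)$ in norm. Thus (7) holds throughout $Z'$.

*Step 3. Approximate multipliers.* Choose $\eta\in(0,c/8)$ so small that $\nu\eta<\delta_\nu/4$ and that $\Psi(z)\le3c/2$ whenever $\varrho(z,\bar z)<\nu\eta$. By (7), the weakly open sets

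$$\{z:\psi_\lambda(z)+\nu^{-1}\varrho(z,\bar z)>c-\eta\},\qquad\lambda\in K^*,\ \|\lambda\|\le1,$$

cover $Z'$. Take a finite subcover, given by $\lambda^1,\dots,\lambda^M$. Let $z_\nu=(a_\nu,\alpha_\nu)$ minimize

$$\max_i\psi_{\lambda^i}(z)+2\nu^{-1}\varrho(z,\bar z)$$

on the weakly compact set $Z'$. Comparison with $\bar z$ shows that the minimum is at most $c$. The covering property therefore gives

$$\varrho(z_\nu,\bar z)<\nu\eta,\qquad\max_i\psi_{\lambda^i}(z_\nu)>c-2\eta>3c/4.$$

In particular $\varrho(z_\nu,z_*)<\delta_\nu/2$, so Lemma 4 applies at $z_\nu$. It yields $\theta$ and $p_\nu$. Put $\lambda_\nu=\sum\theta_i\lambda^i\in K^*$, $w_\nu=w_{\lambda_\nu}$ and $x_\nu=x_{z_\nu}$. Since $\theta$ is supported on the maximizing indices,

$$3c/4<\psi_{\lambda_\nu}(z_\nu)\le\|\lambda_\nu\|\,\Psi(z_\nu)\le\tfrac32c\,\|\lambda_\nu\|.$$

Consequently,

$$\tfrac12\le\|\lambda_\nu\|\le1,\qquad\psi_{\lambda_\nu}(z_\nu)>0.\tag{8}$$

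Write $H_\nu(t,x)=\sum_j\alpha_{\nu,j}(t)H(t,x,p_\nu(t),v_j(t),\lambda_\nu)$. The conclusions of Lemma 4 give

$$-\dot p_\nu(t)\in\partial^C_xH_\nu(t,x_\nu(t))\quad\text{a.e.},\tag{9}$$

$$p_\nu(0)\in N_D(a_\nu)+\tfrac2\nu B,\qquad-p_\nu(1)\in\partial\langle S^*\lambda_\nu,f\rangle(x_\nu(1)),\tag{10}$$

$$H(t,x_\nu(t),p_\nu(t),v_j(t),\lambda_\nu)\le H_\nu(t,x_\nu(t))+\tfrac4\nu\quad\text{a.e., for }j\le\nu.\tag{11}$$

*Step 4. Passage to the limit.* On the tube, the function $H_\nu(t,\cdot)-H(t,\cdot,p_\nu(t),u_*(t),\lambda_\nu)$ and its Lipschitz constant are bounded by

$$\gamma_\nu=2(1-\alpha_{\nu,0})(h_\nu|p_\nu|+\kappa_\nu|w_\nu|).$$

Thus $|\dot p_\nu|\le h|p_\nu|+\kappa|w_\nu|+\gamma_\nu$. By (5), (10) and Gronwall's inequality, the $p_\nu$ are uniformly bounded. It follows that $\gamma_\nu\to0$ in $L^1$ and that the $\dot p_\nu$ are uniformly integrable. Along a subsequence,

$$\lambda_\nu\to\lambda\in K^*\ \text{ weak}^*,\qquad p_\nu\to p\ \text{ uniformly},\qquad\dot p_\nu\to\dot p\ \text{ weakly in }L^1.$$

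Since $S^*\lambda_\nu\to S^*\lambda$ in $R^d$, (10) gives (2). From (5) and (8) we obtain $\langle\lambda,\Theta(z_*)-b\rangle\ge0$. As $\Theta(z_*)-b=(0,\mathcal G(x_*,u_*))\in-K$, this proves (4).

To prove (1), let $\mathcal R$ be the set of indices of the noncompact measures, and put

$$H^c(t,x)=\langle p(t),\Phi(t,x,u_*(t))\rangle-\sum_{r\notin\mathcal R}w^r_\lambda(t)L_r(t,x,u_*(t)).$$

Let $\omega_\nu(t)$ be the largest, over $r\in\mathcal R$, of the Lipschitz constants of $L_r(t,\cdot,u_*(t))-\langle\nabla_xL_r[t],\cdot\rangle$ on $x_*(t)+(2/\nu)B$. For large $\nu$ these functions are measurable and uniformly bounded. By (A5) they tend to zero a.e. From (9),

$$-\dot p_\nu(t)+\sum_{r\in\mathcal R}w^r_\nu(t)\nabla_xL_r[t]\in\partial_x^CH^c(t,x_\nu(t))+\zeta_\nu(t)B,\tag{12}$$

where

$$\zeta_\nu=\gamma_\nu+h|p_\nu-p|+\kappa\sum_{r\notin\mathcal R}|w^r_\nu-w^r_\lambda|+\omega_\nu\sum_{r\in\mathcal R}|w^r_\nu|.$$

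By Lemma 1, $\zeta_\nu\to0$ in $L^1$, and we may assume that it does so a.e. The left side of (12) converges weakly in $L^1$. The Clarke gradient is convex and upper semicontinuous, so Mazur's lemma gives

$$-\dot p(t)+\sum_{r\in\mathcal R}w^r_\lambda(t)\nabla_xL_r[t]\in\partial^C_xH^c(t,x_*(t))\quad\text{a.e.}$$

The sum rule is an equality for strictly differentiable terms. Hence this inclusion is (1).

Now fix $j$. By (11),

$$H(t,x_\nu,p_\nu,v_j,\lambda_\nu)-H(t,x_\nu,p_\nu,u_*,\lambda_\nu)\le\gamma_\nu+4/\nu.$$

Replacing $x_\nu,p_\nu$ by $x_*,p$ changes the left side by a term which tends to zero in $L^1$. Therefore

$$\int_0^1\big(\langle p,\Delta_v\Phi\rangle-\langle w_\nu,\Delta_vL\rangle\big)^+dt\to0\tag{13}$$

for $v=v_j$. The increments of $\mathcal U_N$ are bounded by $N$, and the $w_\nu$ are uniformly integrable. So the density of the $v_j$ extends (13) to every $v\in\mathcal U_N$. Since $w_\nu\to w_\lambda$ weakly, (3) follows for these $v$. By Step 1 it then holds for all $v\in\mathcal U$.

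*Step 5. Nontriviality.* Suppose that $\lambda=0$. Then (1) and (2) give $|\dot p|\le h|p|$ and $p(1)=0$, so $p=0$. Let $v\in\mathcal U_N$. By (13), the negative part of $\langle w_\nu,\Delta_vL\rangle$ tends to zero in $L^1$. The integral of $\langle w_\nu,\Delta_vL\rangle$ also tends to zero, because $w_\nu\to0$ weakly. Hence $\langle w_\nu,\Delta_vL\rangle\to0$ in $L^1$.

By Step 1, $\langle w_\nu,\Delta_vL\rangle\to0$ in measure for every $v\in\mathcal U$. Now (A7) gives $\|\lambda_\nu\|\to0$, contrary to (8). $\square$

Suppose that $\operatorname{Gr}U$ and $(t,u)\mapsto(\Phi,L)(t,x_*(t),u)$ are $\mathcal L\times\mathcal B$ measurable. Then Aumann's selection theorem turns (3) into the pointwise maximum over $U(t)$.

To recover [14, Theorem 1], with its maximum condition read in this way, let $F_1,\dots,F_d$ be all the integrands occurring there. Choose an integrable $\rho\ge1$ which dominates the $|F_r[t]|$ and their Lipschitz constants along $u_*$. With $\mathbf e_r$ the unit vectors, put

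$$L_r=F_r/\rho,\qquad d\mu_r=\rho\,\mathbf e_r\,dt,\tag{14}$$

and let $S$ be the identity. Then (A5)–(A7) hold automatically, and the sets in (2) are contained in their Clarke counterparts. For finite-dimensional $Y$ this sharpening is known [6], [15]. The new content of Theorem 1 lies in the noncompact measures.

We turn to a problem with countably many scalar functionals. Let

$$\mathcal J_i(x,u)=\int_0^1F_i(t,x,u)\,dt+f_i(x(1))\quad(1\le i\le k),$$

$$\mathcal J_{k+i}(x,u)=\int_0^1\varphi_i(t)G(t,x,u)\,dt\quad(i\ge1).$$

Partition the positive integers into sets $I\ne\emptyset$, $J$ and $J_0$, and consider

$$
(P^*):\quad\begin{aligned}&\text{minimize: }(\mathcal J_i(x,u))_{i\in I}\\&\text{subject to: }\dot x=\Phi(t,x,u),\quad u(t)\in U(t)\ \text{ a.e.},\quad x(0)\in D,\\&\qquad\qquad\quad\mathcal J_i(x,u)\le c_i\ \ (i\in J),\qquad\mathcal J_i(x,u)=c_i\ \ (i\in J_0).\end{aligned}
$$

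The hypotheses are as follows.

(H1): $(\varphi_i)$ is orthonormal in $L^2[0,1]$, and $\|\sum a_i\varphi_i\|_{L^q}\le C\|a\|_{\ell^2}$ for some $q>2$ and all $a$.

(H2): (A1)–(A4) hold for $\Phi$, the $f_i$ and $L=(F_1,\dots,F_k,G)$, except that the Lipschitz constants of the $F_i$ along $u_*$ need only be integrable. The function $G[\cdot]$ is essentially bounded, and $G(t,\cdot,u_*(t))$ is strictly differentiable at $x_*(t)$ a.e.

(H3): For some $v\in\mathcal U$, the set $E=\{t:\Delta_vG(t)\ne0\}$ satisfies one of the following:

- (a) $|E|=1$;
- (b) $|E|>0$, and either the $\varphi_i$ are the Rademacher functions, or $\varphi_i=\sqrt2\cos2\pi n_it$ with positive integers $n_i$ such that $\inf n_{i+1}/n_i>1$.

The systems in (b) satisfy (H1) for every finite $q>2$ [18, Chapter V].

**Theorem 2.** *Let $(x_*,u_*)$ be feasible for $(P^*)$, and assume (H1)–(H3). Suppose that no feasible $(x,u)$ with $\|x-x_*\|_\infty$ sufficiently small has $\mathcal J_i(x,u)<\mathcal J_i(x_*,u_*)$ for all $i\in I$. Then there are a nonzero $\lambda\in\ell^2$ and an absolutely continuous $p$ such that*

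$$\lambda_i\ge0\quad(i\in I\cup J),\qquad\lambda_i(\mathcal J_i(x_*,u_*)-c_i)=0\quad(i\in J),$$

*and (1)–(3) hold with $\langle S^*\lambda,f\rangle=\sum_{i\le k}\lambda_if_i$ and*

$$H=\langle p,\Phi\rangle-\sum_{i\le k}\lambda_iF_i-\Big(\sum_{i\ge1}\lambda_{k+i}\varphi_i(t)\Big)G.$$

*Proof.* For $i\in J$, replace $c_i$ by $\min\{c_i,\mathcal J_i(x_*,u_*)+2^{-i}\}$. This preserves the feasibility and optimality of $(x_*,u_*)$, and the set of active constraints. By Bessel's inequality, $(c_i)$ is now square summable.

Take $Y_1=\ell^2(I)$ with its positive cone, and $Y_2=\ell^2(J)\times\ell^2(J_0)$ with the cone $\ell^2_+(J)\times\{0\}$. Represent the $F_i$ as in (14), and attach to $G$ the measure of Lemma 2(b). The vector $-(c_i)$ is included in $Sf$ by giving $f$ a constant component. Definition 1 holds with $e=(2^{-i})_{i\in I}$, and (A1)–(A6) are satisfied.

It remains to check (A7). Let $\lambda_\nu$ be as in that condition. Put $a^\nu=(\lambda_{\nu,k+i})_i$ and $W_\nu=\sum_ia^\nu_i\varphi_i$. The first $k$ coordinates of $\lambda_\nu$ tend to zero, so $W_\nu\to0$ in measure on $E$. Since $W_\nu$ is bounded in $L^q$ with $q>2$, we get

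$$\int_EW_\nu^2\,dt\to0.$$

In case (a) this says that $\|a^\nu\|\to0$.

In case (b) we use Zygmund's argument for lacunary series [18, Chapter V]. We have $\int_E\varphi_i^2\to|E|$ and $\sum_{i\ne j}(\int_E\varphi_i\varphi_j)^2<\infty$. For Rademacher functions the latter holds because the products with $i<j$ are orthonormal. For cosines it holds because the number of representations of a positive integer as $n_j\pm n_i$ is bounded. Thus the matrix $(\int_E\varphi_i\varphi_j)$ is $|E|$ times the identity plus a compact operator. As $a^\nu\to0$ weakly,

$$\int_EW_\nu^2\,dt-|E|\,\|a^\nu\|^2\to0.$$

Again $\|a^\nu\|\to0$, and Theorem 1 applies. All terms of the sum in (4) have the same sign, so each of them vanishes. $\square$

The next theorem shows that (A6) and (A7) are forced by the conclusion. For a Banach space $X$, let $K_X=\{(\rho,y)\in R\times X:\rho\ge\|y\|\}$. This cone has the interior point $e=(1,0)$, and its dual is $\{(\lambda_0,\lambda'):\lambda_0\ge\|\lambda'\|\}$. In both parts the state is trivial, with $\dot x=0$, $x(0)=0$ and $f=0$.

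**Theorem 3.** *Let $X$ be a separable Banach space.*

*(i) Let $\mu$ be any $X$-valued measure which is not Lyapunov. Then there are $c>0$ and finite sets $U(t)$ such that $u_*=0$ is weakly efficient for the objective*

$$\mathcal F(u)=\Big(-c\int_0^1|u|\,dt,\ \int_0^1u\,d\mu\Big),$$

*ordered by $K_X$, and no nonzero $\lambda\in K_X^*$ satisfies (3). All assumptions other than (A6) hold.*

*(ii) Let $U$ be a finite set, and let $L(t,u)$ be bounded and measurable in $t$, with $L(t,u_*(t))=0$. Let $\mu_1,\dots,\mu_d$ be $X$-valued measures and $K_2\subset X$ a closed convex cone, and suppose that (A7) fails for these data. Then there are a compact measure $\sigma$ and $y\in X$ such that $(u_*,0,0)$ solves*

$$
\begin{aligned}&\text{minimize: }-\int_0^1u''\,dt\\&\text{subject to: }TL(\cdot,u)+\int_0^1u'\,d\sigma+y\int_0^1u''\,dt\in-K_2,\\&\qquad\qquad\quad u(t)\in U,\quad|u'(t)|\le1,\quad|u''(t)|\le1,\end{aligned}
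$$

*and no nonzero multiplier satisfies (3). Here $u'$ and $u''$ are two additional scalar controls.*

*Proof.* (i) We claim that there are $E$ with $|E|>0$ and $c>0$ such that

$$\Big\|\int s\,d\mu\Big\|\ge c\int|s|\,dt\quad\text{for every sign }s\text{ on a subset of }E.\tag{15}$$

This is an exhaustion argument from the theory of sign-embeddings (see [13]). Suppose that the claim is false, and fix $E$ and $c$. Take a maximal family of signs violating (15), carried by disjoint subsets of $E$. It is countable, and by maximality these subsets cover $E$ up to a null set. The sum is a sign $s$ on $E$ with $\|\int s\,d\mu\|\le c|E|$. So $\mu$ would be Lyapunov, and the claim follows.

Put $U(t)=\{-1,0,1\}$ on $E$ and $U(t)=\{0\}$ elsewhere. The relation $\mathcal F(u)+\tau e\le0$ means $\|\int u\,d\mu\|\le c\int|u|-\tau$, which (15) excludes for $\tau>0$. Thus $u_*=0$ is weakly efficient. Condition (3) reads $\lambda_0c\mp w_{\lambda'}(t)\le0$ a.e. on $E$. Hence $\lambda_0=0$, and then $\lambda'=0$.

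(ii) After passing to a subsequence and normalizing, we have a weak$^*$ null sequence $\lambda_\nu\in K_2^*$ with $\|\lambda_\nu\|=1$ and $\langle w_{\lambda_\nu},L(\cdot,v)\rangle\to0$ in measure for each $v\in U$. Let $(y_i)$ be dense in the unit ball of $X$, and let $A_i\subset[0,1]$ be disjoint nondegenerate intervals. Put $\sigma(A)=\sum_i|A\cap A_i|\,y_i$. This measure is compact. By Lemma 1,

$$\eta_\nu:=\frac1\nu+\int_0^1\max_{v\in U}|\langle w_{\lambda_\nu},L(t,v)\rangle|\,dt+\sum_i|A_i|\,|\langle\lambda_\nu,y_i\rangle|\to0.$$

By the Banach–Steinhaus theorem there is $y$ with $\sup_\nu\langle\lambda_\nu,y\rangle/\eta_\nu=+\infty$.

Applying $\lambda_\nu$ to the constraint gives $\langle\lambda_\nu,y\rangle\int u''\le\eta_\nu$ for all $\nu$. Hence $\int u''\le0$ for every feasible control, and $(u_*,0,0)$ is optimal. Suppose that $(\lambda_0,\lambda')$ satisfies (3). Variation of $u'$ gives $\langle\lambda',y_i\rangle=0$ for all $i$, so $\lambda'=0$. Variation of $u''$ then gives $\lambda_0=0$. $\square$

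**Example 1.** *Theorem 2 fails for $q=2$, even when (A7) holds.* By a theorem of Kashin and Krivine (see [12, Chapter 7]), $L^2[0,1]$ is the orthogonal sum of two closed subspaces $V_1,V_2$, on each of which $\|g\|_1\ge c\|g\|_2$ for some $c>0$. Let $(\varphi_i)$ be an orthonormal basis of $V_1$. Consider the problem

$$\text{minimize }-x(1),\qquad\dot x=|u|,\quad x(0)=0,\quad u\in\{-1,0,1\},\quad\int_0^1\varphi_iu\,dt=0\ \ (i\ge1).$$

Hypotheses (H2) and (H3)(a) hold. So does (A7), by Lemma 1 and the inequality on $V_1$.

A feasible control lies in $V_2$, so $x(1)=\|u\|_1\ge c\|u\|_2=c\sqrt{x(1)}$. Thus either $u=0$ or $x(1)\ge c^2$, and the zero process is a local solution. Conditions (1) and (2) give $p\equiv\lambda_0$, where $\lambda_0\ge0$ is the weight of the objective. Then (3) gives $\lambda_0\mp\sum\lambda_i\varphi_i\le0$ a.e. Hence all multipliers vanish.

**Example 2.** *Assumption (A5) cannot be omitted.* Let $r_i$, $i\ge1$, be the Rademacher functions, and put

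$$\chi_i(x)=\operatorname{dist}\big(x,R\setminus(2^{-i-1},2^{-i+1})\big),\qquad L_1(t,x)=\sum_i\chi_i(x)r_i(t).$$

At most two terms are nonzero at any $x$, so $L_1$ is bounded and Lipschitz in $x$. Take $\dot x=0$, $D=R$, $U=[-1,1]$, and the objective

$$\mathcal F(x,u)=\Big(-\frac{x(1)}{12},\ \Big(\int_0^1r_i\,L_1(t,x)\,dt+2^{-i-3}\int_0^1r_iu\,dt\Big)_i\Big),$$

ordered by $K_{\ell^2}$. The measure attached to $L_1$ is Lyapunov and the one attached to $u$ is compact. All assumptions other than (A5) hold.

If $\frac342^{-i}\le x\le\frac322^{-i}$, the $i$-th coordinate of the second component is at least $2^{-i-2}-2^{-i-3}\ge x/12$. These intervals cover $(0,\frac34]$, so the zero process is locally weakly efficient. Condition (3) forces $\sum_i2^{-i-3}\lambda_ir_i=0$, so $\lambda_i=0$ for $i\ge1$. Then $H=0$, and (1) and (2) give $\lambda_0=0$.

**Remark.** Consider objectives $(\int F\,dt,\int L\,d\mu)$ ordered by $K_X$, with data satisfying (A1)–(A5). By Theorems 1 and 3(i), the maximum principle holds for all such problems with a given $\mu$ if and only if $\mu$ is Lyapunov. By Lemma 2, it therefore holds for every $\mu$ when $X=c_0$ or $X=\ell^q$ with $1\le q<\infty$, $q\ne2$, but not when $X=\ell^2$. For the Fourier coefficients with frequencies in $\Lambda$, measured in $\ell^2$, it holds exactly when $\Lambda$ has arbitrarily long gaps.
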